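# Limits of agent selection in decentralized non-parametric learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents must be consulted to estimate a nonlinear phenomenon as accurately as a fusion center, when each agent's noise is sub-Gaussian and nothing is known about the dependence between agents. For a Lipschitz phenomenon one agent is enough, so the selection rule of Wachel, Kowalczyk and Rojas is nearly optimal for every deterministic design. For smoothness $s$ on the line, the required number is exactly $\lceil s\rceil$. In dimension $d\ge2$, no bounded number suffices once $s>1$. For $1<s\le2$ we find the sharp worst-case loss from consulting $N$ of $M>N$ agents: it is infinite if $N<3\cdot2^{d-1}-1$, and of order $(M/N)^{(3\cdot2^{d-2}-1)/2}$ otherwise.

## 1 Introduction

Sensors deployed in one environment often share sources of disturbance. Each sensor can be calibrated separately, but the joint law of their errors is rarely available. A network that must certify its estimates therefore has to decide how much can safely be gained by combining its agents' data.

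The diffusion method of Wachel, Kowalczyk and Rojas [1] does not combine them. Agents circulate local estimates of a Lipschitz function with error bounds, and a query is answered by the single estimate with the tightest bound. The noise assumption in [1] concerns each agent separately. The sequel [2] pools the measurements and obtains smaller bounds, but its argument treats the merged noise as one conditionally sub-Gaussian sequence. This leaves open whether selection wastes anything under the original assumptions.

Fusion under unknown dependence has mostly been studied in finite-dimensional models, where covariance intersection is the standard tool [3, 4]. Two selection theorems are closest to our question. Cocci and Plagborg-Møller [5] show that, with $p$ parameters and scalar moments of unknown correlation, an efficient estimator uses at most $p$ moments. De Oliveira, Ishii and Lin [6] show that one information source is optimal for a binary decision about a binary state.

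For non-parametric classes, Donoho [7] relates pointwise minimax risk to a modulus of continuity. Optimal linear weights appear in [8], rates for degenerate designs in [9], and distributed lower bounds with independent noise in [10]. These results do not say how many dependent agents are needed, and a count of parameters gives no bound for an infinite-dimensional class. We answer the question using the finiteness principles of Whitney extension theory [11–14]. Those principles constrain a function point by point, whereas an agent constrains a sum of squares over all its inputs. The difference turns out to matter exactly when $d\ge2$ and $s>1$.

Our results are the following:

- For Lipschitz phenomena, the best bound generated by the method of [1] is within the square root of a logarithm of what any estimator can guarantee from all the raw data (Theorem 1).
- On the line, $\lceil s\rceil$ agents attain the centralized accuracy up to a factor depending only on $s$. Fewer agents can lose an unbounded factor (Theorem 2).
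- For $d\ge2$ and $s>1$, we construct networks in which every choice of $N$ agents loses a power of $M/N$. For $s\le2$ we prove a matching upper bound. The loss is $M/N$ in the plane and $(M/N)^{5/2}$ in three dimensions (Theorem 3).

Theorem 1 is a short argument in the spirit of [6, 7]. Theorems 2 and 3 are the main contribution.

Section 2 sets up the model. Section 3 states the theorems and proves the upper bounds on the loss, Section 4 builds the extremal networks, and Section 5 concludes. Technical proofs are collected in the Appendix.

## 2 Problem formulation

Each agent $k\in\mathcal M=\{1,\dots,M\}$ holds $t_k\ge1$ measurements
$$y_{k,n}=m(\xi_{k,n})+\eta_{k,n},\qquad n=1,\dots,t_k,$$
of an unknown map $m\colon\mathbb R^d\to\mathbb R$. The task is to estimate $m(x)$ at a given point $x$. Write $s=\ell+\alpha$, with an integer $\ell\ge0$ and $0<\alpha\le1$. For $g\in C^\ell(\mathbb R^d)$ let
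$$|g|_s:=\sup_{\zeta\ne\zeta'}\frac{\|D^\ell g(\zeta)-D^\ell g(\zeta')\|}{|\zeta-\zeta'|^\alpha},$$
where derivatives carry the Euclidean operator norm.

*Assumption 1.* The phenomenon satisfies $|m|_s\le L$ for a known $L>0$.

*Assumption 2.* The inputs $\xi_{k,n}\in\mathbb R^d$ are arbitrary deterministic points.

*Assumption 3.* For each agent $k$ there is a known $\sigma_k>0$ such that, for all $\gamma\in\mathbb R$ and $n\le t_k$,
$$\mathbb E\{\exp(\gamma\eta_{k,n})\mid\eta_{k,1},\dots,\eta_{k,n-1}\}\le\exp(\gamma^2\sigma_k^2/2).$$

For $s=d=1$ this is the model of [1] with deterministic inputs. As there, Assumption 3 conditions only on the agent's own history. The noises of different agents may be dependent in any way, including at different times.

Fix $0<\delta\le1/4$. For a nonempty $A\subseteq\mathcal M$, let $\mathcal R_A$ be the infimum of all $\rho$ for which some estimator $\hat m$, using the outputs of the agents in $A$, satisfies
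$$\mathbb P\{|\hat m-m(x)|>\rho\}\le\delta$$
for every $m$ and every noise law allowed above. The estimator may know all inputs and constants. Thus $\mathcal R_{\mathcal M}$ is the accuracy of a fusion center, and no protocol on any communication graph can beat it. We study the *selection loss*
$$\Lambda(M,N):=\sup\ \frac{\min_{|A|\le N}\mathcal R_A}{\mathcal R_{\mathcal M}},$$
where the supremum is over all sample sizes, inputs, noise levels, $L$ and $x$ with $\mathcal R_{\mathcal M}<\infty$.

Below, $c$ and $C$ denote positive constants depending only on $s$ and $d$. In each dimension we fix a smooth, radially non-increasing function $\chi$, equal to $1$ for $|\zeta|\le1/2$ and to $0$ for $|\zeta|\ge1$. Put $\chi_R=\chi(\cdot/R)$. Rescaling to $R=1$ and applying the formulas of Taylor and Leibniz gives
$$|g\chi_R|_s\le C\Big(|g|_s+\sum_{j=0}^{\ell}R^{j-s}\|D^jg(0)\|\Big),\tag{1}$$
where $|g|_s$ need only be computed on the ball $|\zeta|\le R$.

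## 3 Non-parametric learning from selected agents

We first remove the probability from the problem. Define
$$\|g\|_k^2:=\sigma_k^{-2}\sum_{n=1}^{t_k}g(\xi_{k,n})^2,\qquad \|g\|_A:=\max_{k\in A}\|g\|_k,$$
$$\omega_A(z):=\sup\{g(x):\ |g|_s\le L,\ \|g\|_A\le z\}.$$
Let $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function, and let $\bar z_\delta=\sqrt{2\log(2/\delta)}$. The next lemma adapts the method of [7]. Unknown dependence replaces the usual sum of squares over agents by a maximum.

**Lemma 1.** *Under Assumptions 1–3, $\omega_A(z_\delta)\le\mathcal R_A\le\omega_A(\bar z_\delta)$ for every $A$. The upper bound is achieved by a linear estimator.*

*Proof.* Deferred to the Appendix. ∎

Scaling $g$ shows that $\omega_A(z)/z$ is non-increasing, and $\bar z_\delta/z_\delta$ is bounded for $\delta\le1/4$. Changing $z$ amounts to rescaling all the $\sigma_k$. Hence, up to an absolute factor, we may compute $\Lambda$ with $\omega_A:=\omega_A(1)$ in place of $\mathcal R_A$. We call $g$ *admissible for $A$* if $|g|_s\le L$ and $\|g\|_A\le1$.

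In [1], an agent forms a tuple at each new input $\xi$ from its measurements so far. Suppose it uses the box kernel with bandwidth $h$, and $\kappa\ge1$ of its inputs lie within $h$ of $\xi$. The tuple then supplies at $x$ the error bound
$$L|x-\xi|+Lh+2\sigma_k\sqrt{\kappa^{-1}\log(\sqrt{1+\kappa}/\delta)}.\tag{2}$$
Let $B(x)$ be the infimum of (2) over agents, times and bandwidths.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $s\le1$. Then $\Lambda(M,1)\le\bar z_\delta/z_\delta$ for all $M$ and $d$. If $s=d=1$ and all $t_k\le t$, then*
$$B(x)\le\Big(3+\frac{2}{z_\delta}\sqrt{\log(\sqrt{1+t}/\delta)}\Big)\,\mathcal R_{\mathcal M}.$$

*Proof.* If $|g|_s\le L$ and $g(x)=b>0$, then $|g|\ge(b-L|\cdot-x|^s)_+$ everywhere. The function on the right also has seminorm at most $L$ and value $b$ at $x$, so it is extremal for all agents at once. Therefore $\omega_A(z)=\min_{k\in A}b_k(z)$, where $b_k(z)$ is the solution $b$ of
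$$\sum_n(b-L|\xi_{k,n}-x|^s)_+^2=z^2\sigma_k^2.\tag{3}$$
By Lemma 1, $\min_k\mathcal R_{\{k\}}\le\omega_{\mathcal M}(\bar z_\delta)\le(\bar z_\delta/z_\delta)\mathcal R_{\mathcal M}$.

For the second claim, choose $k$ minimizing $b=b_k(z_\delta)$, so that $b\le\mathcal R_{\mathcal M}$. By (3), this agent has at least $z_\delta^2\sigma_k^2/b^2$ inputs within $b/L$ of $x$. The tuple formed at the last of them, with $h=2b/L$, covers them all. Substitution in (2) gives the bound. ∎

**Remark 1.** For $\delta=0.01$ we have $\bar z_\delta/z_\delta<1.4$. Thus a fusion center improves on the best single agent by less than this factor, however large the network is. A gain that grows with $M$ requires an assumption beyond those of [1].

For $s>1$ there is in general no common extremal function, and agents can complement each other. Put
$$q_d:=(\ell+2)(\ell+1)^{d-1},\qquad Q_d:=\begin{cases}q_d,& d=1\text{ or }\ell=1,\\ 2^{\binom{d+\ell}{\ell}},&\text{otherwise.}\end{cases}$$
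We need the known finiteness principles in the following form, which combines sharp cardinalities with tolerances.

**Lemma 2.** *Consider finitely many constraints $|F(\zeta_i)-f_i|\le\tau_i$, with $\zeta_i\in\mathbb R^d$ and $\tau_i\ge0$. Suppose every family of at most $Q_d$ of them is satisfied by some $F$ with $|F|_s\le1$. Then some $F$ with $|F|_s\le C$ satisfies $|F(\zeta_i)-f_i|\le C\tau_i$ for all $i$.*

*Proof.* Deferred to the Appendix. ∎

The following construction takes us from points to agents. Given integers $p\le N_0\le N\le M$, split $\mathcal M$ into $G=\lceil M/\lfloor N/N_0\rfloor\rceil$ nonempty groups of at most $N/N_0$ agents each. Then $p\le G\le3N_0M/N$. Call a union of $p$ groups a *team*. Any $p$ agents lie in a common team, and each agent lies in at most $G^{p-1}$ teams. If $g_A$ is admissible for each team $A$, then
$$\tau_{k,n}:=\max_{A\ni k}|g_A(\xi_{k,n})|\quad\text{satisfies}\quad \sigma_k^{-2}\sum_n\tau_{k,n}^2\le\sum_{A\ni k}\|g_A\|_k^2\le G^{p-1}.\tag{4}$$

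**Lemma 3.** *If $Q_d-1\le N\le M$, then $\min_{|A|\le N}\omega_A\le C(M/N)^{(Q_d-2)/2}\,\omega_{\mathcal M}$.*

*Proof.* Form teams with $p=N_0=Q_d-1$, and let $0<\rho<\min_{|A|\le N}\omega_A$. Each team has an admissible $g_A$ with $g_A(x)=\rho$. Impose the constraints $F(x)=\rho$ and $|F(\xi_{k,n})|\le\tau_{k,n}$.

Take at most $Q_d$ of these constraints. If the one at $x$ is absent, $F=0$ satisfies them. Otherwise at most $p$ agents are involved, and some $g_A$ satisfies them. Lemma 2, rescaled by $L$, and (4) give an $F$ with $F(x)=\rho$, $|F|_s\le CL$ and $\|F\|_{\mathcal M}\le CG^{(p-1)/2}$. Hence $\omega_{\mathcal M}\ge c\rho G^{-(p-1)/2}$. ∎

On the line, the dependence on $M$ can be removed. Translate and dilate so that $x=0$ and $L=1$. For $0\le j\le\ell$ let
$$e_j(R):=\min\{\|\pi\chi_R\|_{\mathcal M}:\ \pi\text{ a monic polynomial of degree }j\}.$$

**Lemma 4.** *Let $d=1$, and suppose the network has at least $\ell+1$ distinct inputs. For each $j\le\ell$, the equation $R^{s-j}e_j(R)=1$ has a unique solution $R_j$, and $e_j(R_j)$ is attained by a polynomial $\pi_j$ with all roots in $[-R_j,R_j]$. Put $P_j=R_j^{s-j}\pi_j$. There is a set $A$ of at most $\binom{\ell+2}{2}$ agents such that*
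$$c\max_j|P_j(0)|\le\omega_{\mathcal M}\le\omega_A\le2^{\ell+2}\max_j|P_j(0)|.$$

*Proof.* Deferred to the Appendix. ∎

**Theorem 2.** *Suppose Assumptions 1–3 hold with $d=1$, and let $1\le N<M$. Then $\Lambda(M,N)\le C$ if $N\ge\lceil s\rceil$, and $\Lambda(M,N)=\infty$ if $N<\lceil s\rceil$.*

*Proof.* Suppose first that there are at most $\ell$ distinct inputs. Some polynomial of degree at most $\ell$ then equals $1$ at $x$ and vanishes at all inputs other than $x$. Its multiples show that $\omega_A=\min_{k\in A}\sigma_k/\sqrt{n_k}$, where $n_k$ counts the inputs of agent $k$ at $x$. So one agent suffices.

Otherwise, Lemma 4 reduces the network to at most $\binom{\ell+2}{2}$ agents at a constant loss. Lemma 3, applied to this subnetwork, reduces it to at most $Q_1-1=\lceil s\rceil$ agents at another constant loss. The case $N<\lceil s\rceil$ is Example 1 in Section 4. ∎

**Remark 2.** The selected agents and their weights depend only on the inputs, the query and the known constants. By Lemma 1, each selected agent needs to release just one linear combination of its outputs.

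In higher dimensions the dependence on $M$ cannot be removed.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $d\ge2$ and $s>1$, and let $1\le N<M$.*

*(a) If $N<q_d-1$, then $\Lambda(M,N)=\infty$.*

*(b) For all $N$, $\Lambda(M,N)\ge c\,(M/N)^{(q_{d-1}-1)/2}$.*

*(c) If $s\le2$, both statements are sharp: for $N\ge q_d-1=3\cdot2^{d-1}-1$,*
$$c\Big(\frac MN\Big)^{(3\cdot2^{d-2}-1)/2}\le\Lambda(M,N)\le C\Big(\frac MN\Big)^{(3\cdot2^{d-2}-1)/2}.$$

*Proof.* Parts (a) and (b) are Examples 1 and 2 in Section 4. Here we prove the upper bound in (c), for which Lemma 3 is too weak. The idea is to interpolate the zero sets of the functions $g_A$, which have one dimension less.

Let $p=q_{d-1}=Q_{d-1}$ and $N_0=(d+1)p$. It is enough to treat $N\ge N_0$. For smaller $N$, we first select $\min(M,N_0)$ agents and then apply Lemma 3 to them at a constant loss.

Let $0<\rho<\min_{|A|\le N}\omega_A$. Translating, dilating and rescaling the outputs, we may assume $x=0$ and $\rho=L=1$. Form teams with parameters $p$ and $N_0$. We must show that $\omega_{\mathcal M}\ge cG^{-(p-1)/2}$.

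*Step 1: a common gradient.* For each team $A$, the set
$$\{\nabla g(0):\ g\text{ admissible for }A,\ g(0)=1\}\subseteq\mathbb R^d$$
is convex. Any $d+1$ teams contain at most $N$ agents, so any $d+1$ of these sets intersect. By Helly's theorem they all share a point.

Choose orthonormal coordinates $\zeta=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ in which this point is $(0,a)$ with $a\ge0$. Each team then has an admissible $g_A$ satisfying
$$|\nabla g_A(\zeta)-(0,a)|\le|\zeta|^\alpha,\qquad |g_A(\zeta)-1-av|\le|\zeta|^s.\tag{5}$$

Let $a_0\ge16$ be a constant, to be fixed in Step 3. If $a\le a_0$, then all the $g_A$ are at least $1/2$ on a ball about $0$ of constant radius $R$. Thus $\chi_R\le2|g_A|$ for every team, so $\|\chi_R\|_{\mathcal M}\le2$ and $\omega_{\mathcal M}\ge c$. From now on let $a>a_0$.

*Step 2: the zero sets.* Define $R\ge1$ by $(2R)^\alpha=a/8$. On the cylinder $|u|\le R$, $|v|\le R$, (5) gives
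$$|\nabla g_A-(0,a)|\le a/8,\qquad |g_A-1-av|\le aR/4.$$
Hence $g_A(u,-R)<0<g_A(u,R)$ and $\partial_vg_A\ge7a/8$. The zero set of $g_A$ in the cylinder is therefore a graph $v=\varphi_A(u)$, and throughout the cylinder
$$a|v-\varphi_A(u)|\le2|g_A(u,v)|.\tag{6}$$
The identity $\nabla\varphi_A=-\nabla_ug_A/\partial_vg_A$ shows that $|\nabla\varphi_A|\le1/7$, and that $\nabla\varphi_A$ is $\alpha$-Hölder with constant $C/a$. By (6), $|\varphi_A(0)|\le2/a$. Then (5) gives $|1+a\varphi_A(0)|\le(2/a)^s$.

Define $F_A=a\varphi_A\chi_R$ on $\mathbb R^{d-1}$. Since $a\le16R^\alpha$, (1) gives $|F_A|_s\le C$, with $C$ independent of $a_0$.

*Step 3: one hypersurface for all agents.* Consider the following constraints on a function $F\colon\mathbb R^{d-1}\to\mathbb R$:

- $|F(u)-av|\le2\tau_{k,n}$ for each input $\xi_{k,n}=(u,v)$ with $|\xi_{k,n}|\le R/2$;
- $|F(0)+1|\le(2/a)^s$;
- $F(R\mathbf e_i)=0$ for the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{d-1}$.

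Every $F_A$ satisfies the last two kinds. By (6), it satisfies the first kind whenever $k\in A$. So any $p$ of the constraints are satisfied by some $F_A$.

Lemma 2 in dimension $d-1$ now gives an $F$ with $|F|_s\le C$ that satisfies all the constraints with tolerances multiplied by $C$. Fix $a_0$ so that $C(2/a_0)^s\le1/2$. Then $-3/2\le F(0)\le-1/2$. Taylor's formula and $F(R\mathbf e_i)=0$ give $|\nabla F(0)|\le CR^\alpha$.

Finally, put
$$g(u,v)=(av-F(u))\,\chi_{R/2}(u,v).$$
We have $g(0)\ge1/2$, and $|g|_s\le C$ by (1). At every input, $|g(\xi_{k,n})|\le C\tau_{k,n}$, so (4) gives $\|g\|_{\mathcal M}\le CG^{(p-1)/2}$. A multiple $cG^{-(p-1)/2}g$ is therefore admissible for $\mathcal M$, as required. ∎

**Remark 3.** Together, the three theorems show that a bounded number of agents always attains the centralized accuracy, up to a constant, if and only if $s\le1$ or $d=1$. In both cases the least such number is $\lceil s\rceil$.

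## 4 Worst-case networks

Throughout this section $s>1$ and $L=1$. Both examples are built from a set of points that determines $g(0)$ almost exactly, but fails to do so when any one point is removed. For $s\le2$ this is a version of Shvartsman's result that the finiteness number $3\cdot2^{d-1}$ is sharp; see [12].

**Lemma 5.** *For every $d\ge1$ and $\varepsilon>0$ there are a set $Y\subset\mathbb R^d\setminus\{0\}$ of $q_d-1$ points, weights $w_\zeta$, and compactly supported functions $\phi_\zeta$, for $\zeta\in Y$, such that*
$$\Big|g(0)-\sum_{\zeta\in Y}w_\zeta g(\zeta)\Big|\le\varepsilon|g|_s\quad\text{for all }g,\tag{7}$$
$$|\phi_\zeta|_s\le1,\qquad\phi_\zeta(0)=1,\qquad\phi_\zeta=0\text{ on }Y\setminus\{\zeta\}.\tag{8}$$

*Proof.* Deferred to the Appendix. ∎

Write $W=\sum_\zeta|w_\zeta|$. We also use two finite-difference bounds. For $\mu\in\mathbb R^d$,
$$\Big|\sum_{i=0}^{\ell+1}(-1)^i\tbinom{\ell+1}{i}g(i\mu)\Big|\le|\mu|^s|g|_s.\tag{9}$$
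This follows by writing an $\ell$-th difference as an average of $D^\ell g[\mu,\dots,\mu]$ and differencing once more. For $d\ge2$, $\mu\in\mathbb R^{d-1}$ and $\theta>0$,
$$\Big|\sum_{i=0}^{\ell}(-1)^i\tbinom{\ell}{i}\big[g(i\mu,\theta)-g(i\mu,0)\big]\Big|\le\theta|\mu|^{s-1}|g|_s.\tag{10}$$
This is (9), at smoothness $s-1$, for the function $u\mapsto\int_0^\theta\partial_vg(u,v)\,dv$.

**Example 1 (unbounded loss).** Let $N<\min(M,q_d-1)$ and $x=0$. Split $Y$ into $N+1$ nonempty parts. Give each agent one part as its inputs, using every part at least once, and let all noise levels equal $\sigma$.

Any set $A$ of at most $N$ agents misses some $\zeta\in Y$. Then $\phi_\zeta$ is admissible for $A$, so $\omega_A\ge1$. On the other hand, (7) gives $\omega_{\mathcal M}\le\varepsilon+\sigma W$, which can be made arbitrarily small. This proves Theorem 3(a). Since $q_1-1=\lceil s\rceil$, it also completes Theorem 2.

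**Example 2 (polynomial loss).** Let $d\ge2$ and $p=q_{d-1}-1$. By Example 1 we may assume $M>N\ge p$. In this network one noisy agent measures just above a hyperplane, and the others measure accurately on it. Each measurement of the noisy agent is useful only together with the data of $p$ particular other agents.

Take $Y$ from Lemma 5 in dimension $d-1$. Let $U$ be a ball about $0$ containing $Y$ and the supports of all $\phi_\zeta$. Let $T$ range over the $J=\binom{M-1}{p}$ subsets of $\{2,\dots,M\}$ of size $p$, and match the members of each $T$ bijectively with $Y$. Choose vectors $\mu_T\in\mathbb R^{d-1}$ so that $U$ and all the balls $i\mu_T+U$, $1\le i\le\ell$, are pairwise disjoint. Rapidly increasing multiples of one vector will do.

The query point is $x=(0,\theta)$, and the inputs are assigned as follows.

- Agent 1 has $\sigma_1=1$ and inputs $(i\mu_T,\theta)$, for all $T$ and $1\le i\le\ell$.
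- Every other agent has noise level $\sigma$ and the input $(0,0)$.
- For each $T$, the member of $T$ matched with $\zeta$ also has the inputs $(i\mu_T+\zeta,0)$, for $1\le i\le\ell$.

Let $g$ be admissible for $\mathcal M$. Then $|g(0,0)|\le\sigma$, and (7) gives $|g(i\mu_T,0)|\le\varepsilon+\sigma W$. Since $\|g\|_1\le1$, some $T$ has $\sum_{i=1}^\ell g(i\mu_T,\theta)^2\le1/J$. For this $T$, (10) yields
$$|g(x)|\le2^\ell J^{-1/2}+\sigma+2^\ell(\varepsilon+\sigma W)+\theta|\mu_T|^{s-1}.$$
Choose $\varepsilon$ small, and then $\sigma$ and $\theta$ small. We obtain $\omega_{\mathcal M}\le2^{\ell+1}J^{-1/2}\le CM^{-p/2}$.

Now let $|A|\le N$. For each $T\not\subseteq A$, let $\zeta(T)$ be the point matched with some member of $T\setminus A$. Put
$$g(u,v)=\frac v\theta-\sum_{T\not\subseteq A}\ \sum_{i=1}^{\ell}\phi_{\zeta(T)}(u-i\mu_T).$$
The linear term has zero seminorm and the other terms have disjoint supports, so $|g|_s\le2$. Also $g(x)=1$.

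By (8), $g$ vanishes at all inputs of the agents in $A\setminus\{1\}$. At $(i\mu_T,\theta)$ it equals $1$ if $T\subseteq A$, and $0$ otherwise. Hence $\|g\|_A^2\le\ell N^p$, and $\omega_A\ge cN^{-p/2}$. Thus $\omega_A/\omega_{\mathcal M}\ge c(M/N)^{p/2}$ for every such $A$, which proves Theorem 3(b).

**Remark 4.** Both examples can be given equal sample sizes, as in [1]. Repeating an agent's list of inputs $r$ times and multiplying $\sigma_k$ by $\sqrt r$ leaves $\|\cdot\|_k$ unchanged.

## 5 Conclusions

Under the agent-wise noise assumption of [1], answering a query from one agent is optimal up to a small constant for Lipschitz phenomena. On the line, the same principle extends to every smoothness $s$, with exactly $\lceil s\rceil$ agents. In the plane it fails as soon as $s$ exceeds one. There, for $s\le2$, four agents can lose an unbounded factor, and $N\ge5$ agents lose a factor of order $M/N$ in the worst case.

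For $d\ge2$ and $s>2$, Theorem 3 and Lemma 3 place the loss between two powers of $M/N$ once $N\ge Q_d-1$, but we have not determined the exponent. Our results concern deterministic inputs and do not address the time needed to deliver the selected estimates.

## Appendix

*Proof (of Lemma 1).* For the lower bound, let $0<z<z_\delta$ and take $g$ with $|g|_s\le L$, $\|g\|_A\le z$ and $g(x)>0$. For $k\in A$, the vector $r_k=(g(\xi_{k,n}))_n/(z\sigma_k)$ has length at most $1$. With independent standard Gaussians $Z\in\mathbb R$ and $Z_k\in\mathbb R^{t_k}$, set
$$\eta_k=\sigma_k\big(r_kZ+(I-r_kr_k^\top)^{1/2}Z_k\big).$$
Each $\eta_k$ has independent $\mathcal N(0,\sigma_k^2)$ coordinates, so Assumption 3 holds. Under $m=\pm g$,
$$y_k=\sigma_k\big(r_k(Z\pm z)+(I-r_kr_k^\top)^{1/2}Z_k\big).$$
All the data are thus a randomized function of the single variable $Z\pm z$. The two error probabilities of any test between $g$ and $-g$ therefore sum to at least $2\Phi(-z)>2\delta$. The sign of an estimator with radius below $g(x)$ would contradict this. Hence $\mathcal R_A\ge\omega_A(z)\ge(z/z_\delta)\omega_A(z_\delta)$, and we let $z\uparrow z_\delta$.

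For the upper bound, let $z=\bar z_\delta$ and assume $\omega_A(z)<\infty$. On pairs $(g,(f_k)_{k\in A})$ with $|g|_s<\infty$ and $f_k\in\mathbb R^{t_k}$, use the seminorm
$$\max\Big\{|g|_s/L,\ \max_k|f_k|/(z\sigma_k)\Big\}.$$
On the subspace where $f_{k,n}=g(\xi_{k,n})$, the functional $g(x)$ has norm $\omega_A(z)$. A Hahn–Banach extension gives a linear functional $b$ and vectors $w_k$ with
$$g(x)=b(g)+\sum_{k,n}w_{k,n}g(\xi_{k,n}),\qquad\sup_{|g|_s\le L}|b(g)|+z\sum_k\sigma_k|w_k|\le\omega_A(z).$$
The estimator $\sum w_{k,n}y_{k,n}$ has error $-b(m)+\sum_kX_k$, where $X_k=w_k^\top\eta_k$.

Let $a_k=\sigma_k|w_k|$ and $a=\sum_ka_k$, omitting agents with $w_k=0$. Assumption 3 gives $\mathbb Ee^{\gamma X_k}\le e^{\gamma^2a_k^2/2}$. By convexity, whatever the dependence between agents,
$$\mathbb Ee^{\gamma\sum_kX_k}\le\sum_k\frac{a_k}{a}\,\mathbb Ee^{\gamma aX_k/a_k}\le e^{\gamma^2a^2/2}.$$
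Chernoff's bound gives $|\sum_kX_k|\le za$ with probability at least $1-\delta$. On this event the error is at most $\omega_A(z)$. ∎

*Proof (of Lemma 2).* We use two published results.

**(F1)** The statement of the lemma holds for distinct points with $2^{\binom{d+\ell}{\ell}}$ in place of $Q_d$. This is Fefferman's theorem [13], with the finiteness number obtained by Shvartsman and by Bierstone and Milman; see [14, Theorems 1.1 and 1.2].

**(F2)** For a finite set $S$ let $T_S(f)=\inf\{|F|_s:F=f\text{ on }S\}$. If $d=1$ or $\ell=1$, then
$$T_S(f)\le C\max\{T_{S'}(f):\ S'\subseteq S,\ |S'|\le q_d\}.$$
The case $d=1$ goes back to Whitney [11], and the case $\ell=1$ is due to Shvartsman; see [12] and [14, Section 1].

The sources use the full $C^{\ell,\alpha}$ norm, and the seminorm versions follow by scaling. Indeed, only finitely many functions $F$ occur in the hypotheses. By (1), for large $R$ the functions $R^{-s}(F\chi_R)(R\,\cdot)$ have full norm at most $C$, and they fit the rescaled data. We apply the published result and scale back.

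It remains to treat $d=1$ or $\ell=1$. If several constraints share a point, keep the one with the smallest tolerance. Pairwise consistency recovers the others with a larger $C$. As in [14], (F1) lets us assume that the set $E$ of points has size bounded in terms of $s$ and $d$.

For $\nu\in\mathbb R^E$, write $\nu(f)=\sum_i\nu_if_i$ and
$$\|\nu\|_*=\sup_{|F|_s\le1}\nu(F|_E),\qquad H(\nu)=\|\nu\|_*+\sum_i\tau_i|\nu_i|.$$
Then $H$ is the support function of the convex set
$$\mathcal B=\{F|_E+e:\ |F|_s\le1,\ |e_i|\le\tau_i\},$$
which contains a neighborhood of $0$. It suffices to prove $\nu(f)\le CH(\nu)$ for all $\nu$, since then $f\in C\overline{\mathcal B}\subseteq2C\mathcal B$.

We induct on the size of the support $S$ of $\nu$, allowing $C$ to grow at each of the boundedly many steps. For $|S|\le Q_d$ the inequality follows from the hypothesis. For larger $S$ we may assume $\nu(f)=1$ and $H(\nu)<\infty$.

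Then $T_S(f)\ge1/\|\nu\|_*$. By (F2) and the Hahn–Banach theorem, there is a $\beta$ supported on at most $Q_d$ points of $S$ with $\beta(f)=1$ and $\|\beta\|_*\le C\|\nu\|_*$. If $|\beta_i|\le2|\nu_i|$ for all $i$, then $1\le H(\beta)\le CH(\nu)$ and we are done.

Otherwise choose $i\in S$ maximizing $|\beta_i/\nu_i|$, and put $\nu'=\nu-(\nu_i/\beta_i)\beta$. Here $|\nu_i/\beta_i|<1/2$. The vector $\nu'$ has smaller support, and
$$|\nu'_j|\le2|\nu_j|\ \text{ for all }j,\qquad\|\nu'\|_*\le C\|\nu\|_*,\qquad\nu'(f)\ge1/2.$$
The induction hypothesis gives $1/2\le CH(\nu')\le C'H(\nu)$. ∎

*Proof (of Lemma 4).* Moving each complex root of $\pi$ to its nearest point in a closed interval does not increase $|\pi|$ on that interval. Taking a fixed compact interval that contains all inputs shows that $e_j$ is attained and continuous. Taking $[-R,R]$ shows that the roots can be placed there.

The function $e_j$ is non-decreasing. It is positive for large $R$, because there are more than $j$ distinct inputs. So $R_j$ exists and is unique. Multiplying $\pi(u)$ by $u$ gives $e_{j+1}(R)\le Re_j(R)$, and therefore $R_0\le\dots\le R_\ell$.

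We have $\|P_j\chi_{R_j}\|_{\mathcal M}=1$. The location of the roots gives $|P_j^{(i)}(0)|\le CR_j^{s-i}$, so $|P_j\chi_{R_j}|_s\le C$ by (1). This proves $\omega_{\mathcal M}\ge c|P_j(0)|$.

Monic polynomials of degree $j$ form an affine space of dimension $j$. In it, the convex sets $\{\pi:\|\pi\chi_{R_j}\|_k<e_j(R_j)\}$, $k\in\mathcal M$, have empty intersection. By Helly's theorem, at most $j+1$ of them already do. Let $A$ collect the corresponding agents for $j=0,\dots,\ell$. Then $|A|\le\binom{\ell+2}{2}$, and
$$|a|\le\|(aP_j+f)\chi_{R_j}\|_A\tag{11}$$
for every $a\in\mathbb R$ and every polynomial $f$ of degree less than $j$.

Let $g$ be admissible for $A$, and let $u_1,\dots,u_\ell$ be the roots of $\pi_\ell$, with multiplicity. Newton's interpolation formula gives
$$g(u)=f_\ell(u)+\pi_\ell(u)\big(g[u_1,\dots,u_\ell,u]-g[u_1,\dots,u_\ell,0]\big),$$
where $f_\ell$ is a polynomial of degree at most $\ell$ and brackets denote divided differences. In particular, $f_\ell(0)=g(0)$. By the Hermite–Genocchi formula, the factor in parentheses has absolute value at most $|u|^\alpha$. Hence $|g-f_\ell|\le|P_\ell|$ on $[-R_\ell,R_\ell]$, and $\|f_\ell\chi_{R_\ell}\|_A\le2$.

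For $j=\ell,\dots,0$, write $f_j=a_jP_j+f_{j-1}$ with $\deg f_{j-1}<j$ and $f_{-1}=0$. By (11), $|a_j|\le\|f_j\chi_{R_j}\|_A$. For $j\ge1$ it follows that
$$\|f_{j-1}\chi_{R_{j-1}}\|_A\le\|f_{j-1}\chi_{R_j}\|_A\le2\|f_j\chi_{R_j}\|_A.$$
Thus $|a_j|\le2^{\ell+1-j}$, and $g(0)=\sum_ja_jP_j(0)\le2^{\ell+2}\max_j|P_j(0)|$. ∎

*Proof (of Lemma 5).* In each dimension it is enough to construct the functions without compact support. Multiplying them by $\chi_R$ for large $R$ preserves the prescribed values and, by (1), gives seminorm at most $C$. Dilating the configuration then restores (8) and replaces $\varepsilon$ by $C\varepsilon$.

For $d=1$, take $Y=\{\mu,2\mu,\dots,(\ell+1)\mu\}$ with $\mu=\varepsilon^{1/s}$. Then (9) gives (7). For $\phi_\zeta$ take the polynomial of degree $\ell$ that equals $1$ at $0$ and vanishes on $Y\setminus\{\zeta\}$. Its seminorm is zero.

Suppose $Y$, $w_\zeta$ and $\phi_\zeta$ have been constructed in $\mathbb R^{d-1}$. Let $U$ be a ball about $0$ containing $Y$ and all the supports, and choose $\mu$ so that the balls $i\mu+U$, $0\le i\le\ell$, are disjoint. We let $(0,\theta)$ play the role of the origin, and take
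$$Y'=\{(i\mu,\theta):1\le i\le\ell\}\ \cup\ \{(i\mu+\zeta,0):0\le i\le\ell,\ \zeta\in Y\}.$$
This set has $\ell+(\ell+1)(q_{d-1}-1)=q_d-1$ points.

In (10), replace each $g(i\mu,0)$ by $\sum_\zeta w_\zeta g(i\mu+\zeta,0)$. This expresses $g(0,\theta)$ as a linear combination of the values on $Y'$, with error at most $(2^\ell\varepsilon+\theta|\mu|^{s-1})|g|_s$. Choosing $\varepsilon$ and then $\theta$ small gives (7).

For $1\le i\le\ell$, let $\lambda_i$ be a polynomial of degree $\ell-1$ with $\lambda_i(0)=1$ and $\lambda_i(j\mu)=0$ for $j\in\{1,\dots,\ell\}\setminus\{i\}$. Its restriction to the line through $\mu$ is determined, and $|\lambda_i(i\mu)|=\binom{\ell}{i}^{-1}\le1$. Assign functions to the points of $Y'$ as follows.

| Omitted point | Function of $(u,v)$ |
|---|---|
| $(\zeta,0)$ | $\phi_\zeta(u)$ |
| $(i\mu,\theta)$, $i\ge1$ | $v\lambda_i(u)/\theta$ |
| $(i\mu+\zeta,0)$, $i\ge1$ | $v\lambda_i(u)/\theta-\lambda_i(i\mu)\,\phi_\zeta(u-i\mu)$ |

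Each function equals $1$ at $(0,\theta)$ and vanishes on $Y'$ except possibly at the omitted point. Since $v\lambda_i(u)$ is a polynomial of degree $\ell$, each has seminorm at most $1$. This gives (8) and completes the induction. ∎
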